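\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\pend}{\hspace*{\fill} $\Box$}
\newcommand{\scan}{\mathrm{scan}}
\newcommand{\Adj}{\mathit{Adj}}
\newcommand{\algrule}{\noindent\rule{\linewidth}{0.4pt}\par}
\newenvironment{prf}{\par\noindent(Proof)\ }{\pend\par\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A simple algorithm for enumerating the extreme points of a bisubmodular polyhedron without signed posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Listing the extreme points of a polytope is a basic problem of polyhedral computation.
Matsui, Naitoh and Zhan showed that the set $V$ of extreme points of a bisubmodular polyhedron in $\mathbb{R}^n$ can be listed by reverse search in $\mathcal{O}(n^4|V|)$ time and $\mathcal{O}(n^2)$ space.
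We give a short proof directly from the bisubmodular inequality.
It uses no signed posets, Hasse diagrams or characterization of adjacency: each move of the search, in either direction, is found by scanning the $2n$ signed unit vectors.
The same argument improves the bounds to $\mathcal{O}(n^3|V|)$ time, $\mathcal{O}(n)$ space and $\mathcal{O}(n^3)$ delay.
\end{abstract}

\begin{keyword}
Bisubmodular functions \sep vertex enumeration \sep greedy algorithm \sep reverse search
\end{keyword}

\end{frontmatter}

\section{Introduction}
\noindent
{\bf Motivation}:
Every signed ordering of an $n$-element ground set generates an extreme point of a bisubmodular polyhedron, and every extreme point arises in this way.
This does not give an efficient enumeration, since there are $2^n n!$ signed orderings and many of them may generate the same point.

Matsui, Naitoh and Zhan \cite[Theorem 3.3]{mnz} showed that, given an evaluation oracle, reverse search lists the set $V$ of extreme points in $\mathcal{O}(n^4|V|)$ time and $\mathcal{O}(n^2)$ space.
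The purpose of this article is to prove their theorem by elementary means.
\medskip

\noindent
{\bf Related work}: Three lines of research are relevant.
\begin{itemize}
\item[-] Reverse search is due to Avis and Fukuda \cite{af}.
Zhan \cite{zhan} applied it to base polyhedra, and \cite{mnz} generalizes that algorithm.
There are also enumeration methods based on optimization oracles, for polytopes with known edge directions \cite{efg} and for $0/1$-polytopes \cite{fhmmm,mm}.

\item[-] Bixby, Cunningham and Topkis \cite{bct} attached a poset to each extreme point of a polymatroid.
Ando and Fujishige \cite{ando} developed the signed version and described adjacency through Hasse diagrams.
The proof in \cite{mnz} rests on this theory.
It adds an optimality criterion on Hasse diagrams and formulas for the capacities along their arcs, and refers to \cite{zhan} for some cases of both.

\item[-] Fujishige and Iwata \cite{fi} minimize bisubmodular functions using two moves on signed orderings: transposing consecutive elements, and changing the last sign.
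We use the same moves.
\end{itemize}

\noindent
{\bf The main contribution}:
The difficulty in reverse search is to recover a vertex from its parent.
Each of the two moves is determined by the elements moved and by the part of the ordering in front of them, and that part has exponentially many possible values.
We choose the move to the parent so that the part in front is the result of a greedy scan that never reads the coordinates being changed.
Repeating the scan at the parent then recovers it.

This choice (Proposition \ref{pr:local} and Lemma \ref{le:back}) is the only ingredient that we claim as new, and it replaces all the poset theory above.
The facts in Section \ref{sec:def} are known, and we include their short proofs.
We obtain $\mathcal{O}(n^3|V|)$ time and $\mathcal{O}(n)$ space (Theorem \ref{th:main}), which implies the theorem of \cite{mnz}.
We also obtain $\mathcal{O}(n^3)$ delay, compared with $\mathcal{O}(n^6)$ in \cite[Proposition 3.4]{mnz}.
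\medskip

\noindent
{\bf Possible applications}:
Polymatroids, base polytopes and delta-matroid polytopes are bisubmodular polyhedra \cite{bc,f}, so the bounds apply to them and to the maximization of convex functions over them by enumeration.
\medskip

\noindent
{\bf Outline}:
Section \ref{sec:def} recalls extreme points, the two moves and reverse search.
Section \ref{sec:alg} gives the algorithm and its analysis, and Section \ref{sec:conclude} closes with some remarks.

\section{Definitions and preliminaries} \label{sec:def}
\subsection{Bisubmodular polyhedra and the extreme point theorem}
Put $N=\{1,\dots,n\}$ with $n\ge 1$.
We write a \emph{signed subset} of $N$, that is, an ordered pair of disjoint subsets, as a vector in $3^N=\{0,1,-1\}^N$.
The \emph{reduced union} and the \emph{intersection} are then
\begin{equation} \label{eq:ops}
S\sqcup T=\mathrm{sign}(S+T),\qquad S\sqcap T=S+T-(S\sqcup T),
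\end{equation}
with the sign taken in each coordinate.
Throughout, $f:3^N\to\mathbb{R}$ satisfies $f(0)=0$ and is \emph{bisubmodular}:
\[
f(S)+f(T)\ge f(S\sqcup T)+f(S\sqcap T)\qquad (S,T\in 3^N).
\]
For $x\in\mathbb{R}^N$ define the \emph{slack} $s_x(S)=f(S)-\langle x,S\rangle$.
By (\ref{eq:ops}), $s_x$ is also bisubmodular.
We call $S$ \emph{$x$-tight} if $s_x(S)=0$.
The \emph{bisubmodular polyhedron} is
\[
{\rm P}_*(f)=\{x\in\mathbb{R}^N \mid s_x(S)\ge 0 \text{ for all } S\in 3^N\},
\]
and $V$ is the set of its extreme points, or \emph{vertices}.

Let $E=\{\pm\chi_i\mid i\in N\}$ be the set of signed unit vectors.
We call $\pm\chi_i$ the \emph{letters} of \emph{index} $i$.
A \emph{word} is a sequence of letters with distinct indices, and it is \emph{complete} if it has length $n$.
Juxtaposition denotes concatenation, and $[\alpha]\in 3^N$ denotes the sum of the letters of a word $\alpha$.
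A word is \emph{$x$-tight} if the sum of each of its prefixes, including the whole word, is $x$-tight.

A complete word $\sigma=\sigma_1\cdots\sigma_n$ is tight for exactly one vector $v(\sigma)$, given by
\begin{equation} \label{eq:greedy}
\langle v(\sigma),\sigma_k\rangle=f([\sigma_1\cdots\sigma_k])-f([\sigma_1\cdots\sigma_{k-1}])\qquad(k=1,\dots,n).
\end{equation}

\begin{theorem}[Extreme point theorem \cite{bc,ck,dw}] \label{th:ext}
The vertices of ${\rm P}_*(f)$ are exactly the vectors $v(\sigma)$, where $\sigma$ is a complete word.
\end{theorem}

This classical theorem is also the starting point of \cite{mnz}.
A proof is included in the Appendix.

\subsection{Tight words and exchanges}
The first lemma is the fact behind the vertex recognition algorithms of \cite{ando,bct}.

\begin{lemma} \label{le:extend}
If $x\in V$, then every $x$-tight word is a prefix of a complete $x$-tight word.
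\end{lemma}
\begin{prf}
Since $s_x$ is bisubmodular and nonnegative, the $x$-tight signed subsets are closed under $\sqcup$.
Write $x=v(\sigma)$, and let $\alpha$ be an incomplete $x$-tight word with sum $S$.
Let $c$ be the first letter of $\sigma$ whose index does not occur in $\alpha$, and let $T$ be the sum of the prefix of $\sigma$ ending with $c$.
Outside the support of $S$, the vector $T$ agrees with $c$.
Hence $(T\sqcup S)\sqcup S=S+c$, and $\alpha c$ is $x$-tight.
Repeat until the word is complete.
\end{prf}

Next we describe the two moves (cf.\ \cite{fi}).
For a vertex $x$, a word $\beta$ and letters $a,b$, we call $(\beta,a,b)$ an \emph{exchange at $x$} if
\begin{itemize}
\item[(E1)] $\beta ab$ is an $x$-tight word, or
\item[(E2)] $\beta a$ is a complete $x$-tight word and $b=-a$.
\end{itemize}
In both cases $\beta b$ is a word.
The \emph{result} of the exchange is
\begin{equation} \label{eq:result}
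x'=x+\frac{s_x([\beta b])}{1-\langle a,b\rangle}\,(b-a),
\end{equation}
where the denominator is $1$ in case (E1) and $2$ in case (E2).

\begin{lemma} \label{le:exchange}
The result $x'$ is a vertex, and $(\beta,b,a)$ is an exchange at $x'$ with result $x$.
\end{lemma}
\begin{prf}
In case (E1), take a complete $x$-tight word $\sigma=\beta ab\gamma$ by Lemma \ref{le:extend}, and put $\sigma'=\beta ba\gamma$.
In case (E2), put $\sigma=\beta a$ and $\sigma'=\beta b$.
Every prefix sum of $\sigma'$ other than $[\beta b]$ is a prefix sum of $\sigma$ and is orthogonal to $b-a$, so it is $x'$-tight.
The sum $[\beta b]$ is $x'$-tight because $\langle b-a,[\beta b]\rangle=1-\langle a,b\rangle$.
Thus $x'=v(\sigma')$ is a vertex, and $(\beta,b,a)$ is an exchange at $x'$.
The same computation with $\sigma$ and $\sigma'$ interchanged shows that its result is $v(\sigma)=x$.
\end{prf}

\subsection{Reverse search for enumeration} \label{ssec:rs}
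We use the method of Avis and Fukuda \cite{af} in the following form.
We are given a root $x^*\in V$, \emph{labels} $1,\dots,\Delta$, and a function $\Adj$ that assigns to a vertex and a label either a vertex or the symbol $\bot$.
Each vertex $y\ne x^*$ has a \emph{parent} $g(y)\in V$ and a label $p(y)$.
The map $g$ is the \emph{local search function}.
Two conditions are required:
\begin{itemize}
\item[(R1)] iterating $g$ leads from every vertex to $x^*$;
\item[(R2)] $\Adj(g(y),p(y))=y$ for every vertex $y\ne x^*$.
\end{itemize}

\algrule
\noindent{\sf Algorithm 1: Reverse search} \cite{af}\par
\algrule
\noindent
{\bf Start:} Set $(x,q)\leftarrow(x^*,0)$ and output $x^*$.\smallskip\\
{\bf Descend:} While $q<\Delta$, do the following.
Increase $q$ by one and compute $y=\Adj(x,q)$.
If $y\notin\{\bot,x^*\}$ and $(g(y),p(y))=(x,q)$, then output $y$ and set $(x,q)\leftarrow(y,0)$.\smallskip\\
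{\bf Ascend:} Terminate if $x=x^*$.
If not, set $(x,q)\leftarrow(g(x),p(x))$ and return to Descend.\par
\algrule
\medskip

By (R1), $g$ defines a tree on $V$ rooted at $x^*$.
By (R2), each child $y$ of $x$ passes the test in Descend, and it does so only for $q=p(y)$.
So {\sf Algorithm 1} traverses this tree depth first and outputs each vertex once.
It evaluates $\Adj$, $g$ and $p$ a total of $\mathcal{O}(\Delta|V|)$ times, and it stores a constant number of vertices and labels.

\section{A polynomial enumeration algorithm} \label{sec:alg}
Order the letters by
\[
\chi_1\prec\chi_2\prec\cdots\prec\chi_n\prec-\chi_n\prec\cdots\prec-\chi_2\prec-\chi_1 .
\]
If $b\prec a$, then the first nonzero coordinate of $b-a$ is positive.
The root is $x^*=v(\chi_1\cdots\chi_n)$.
The labels are the $\Delta=n(2n-1)$ pairs $(a,b)$ of letters with $b\prec a$, taken in lexicographic order.

For a vertex $x$ and $L\subseteq E$, define the word $\scan(x,L)$ as follows.
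Start with the empty word and examine each letter of $L$ once, in increasing order.
Append the letter if this gives an $x$-tight word, and \emph{reject} it otherwise.

To find a parent, we take a rejected letter $b$ and exchange it at the last position where it cannot be appended.
\medskip

\noindent
{\bf Procedure 1, Compute $g(y)$ and $p(y)$ for a vertex $y\ne x^*$:}
\begin{enumerate}
\item Compute $\alpha=\alpha_1\cdots\alpha_m=\scan(y,E)$.
\item If $m<n$, let $b$ be the least letter such that $\alpha b$ is a $y$-tight word.
If $m=n$, let $b=-\alpha_n$.
\item Take the largest $k\in\{1,\dots,m\}$ such that the word $\alpha_1\cdots\alpha_{k-1}b$ is not $y$-tight.
Put $\beta=\alpha_1\cdots\alpha_{k-1}$ and $a=\alpha_k$.
\item Let $g(y)$ be the result of the exchange $(\beta,a,b)$ at $y$, and let $p(y)=(a,b)$.
\end{enumerate}

\begin{proposition} \label{pr:local}
Procedure 1 is well defined, $b\prec a$, and $g(y)$ is a vertex lexicographically greater than $y$.
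In particular, {\rm (R1)} holds.
\end{proposition}
\begin{prf}
If $m<n$, then $b$ exists by Lemma \ref{le:extend}.
If $m=n$, then $\alpha_n$ is a negative letter, since otherwise the increasing word $\alpha$ would be $\chi_1\cdots\chi_n$ and $y$ would be $x^*$.
So $b\prec\alpha_n$ in that case.

In both cases $b$ does not occur in $\alpha$, so the scan rejected it.
At that moment the scan held a proper prefix $\alpha_1\cdots\alpha_{j-1}$ of $\alpha$: for $m<n$ because $\alpha b$ is $y$-tight, and for $m=n$ because $b\prec\alpha_n$.
Thus $b\prec\alpha_j$, and $\alpha_1\cdots\alpha_{j-1}b$ is a word that is not $y$-tight.
Hence $k$ exists, $k\ge j$, and $b\prec\alpha_j\preceq a$.

If $k=n$, then (E2) holds.
Otherwise $\beta ab$ is a $y$-tight word, by the maximality of $k$ if $k<m$ and by the choice of $b$ if $k=m$, and (E1) holds.
So $(\beta,a,b)$ is an exchange at $y$, and $g(y)\in V$ by Lemma \ref{le:exchange}.

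Since $\beta$ is $y$-tight and $\beta b$ is not, $s_y([\beta b])>0$.
By (\ref{eq:result}), $g(y)-y$ is a positive multiple of $b-a$, so $g(y)$ is lexicographically greater than $y$.
As $V$ is finite, iteration of $g$ must stop, and it can stop only at $x^*$.
\end{prf}

It remains to recover $y$ from $g(y)$ and $p(y)$.
For a label $(a,b)$ put
\[
L_{ab}=\{c\in E\mid c\prec a\}\setminus\{\pm a,\pm b\}.
\]

\noindent
{\bf Procedure 2, Compute $\Adj(x,(a,b))$ for a vertex $x$:}
Let $\beta'=\scan(x,L_{ab})$.
If $(\beta',b,a)$ is an exchange at $x$, return its result.
If not, return $\bot$.
\medskip

By Lemma \ref{le:exchange}, Procedure 2 always returns a vertex or $\bot$.

\begin{lemma} \label{le:back}
Condition {\rm (R2)} holds.
\end{lemma}
\begin{prf}
Let $(\beta,a,b)$ be the exchange chosen by Procedure 1 at $y$, and let $x=g(y)$.
The word $\beta$ is what $\scan(y,E)$ holds just before it examines $a$.
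It contains none of $\pm a,\pm b$, because $\beta a$ and $\beta b$ are words.
Skipping rejected letters does not affect a scan, so $\beta=\scan(y,L_{ab})$.

A scan of $L_{ab}$ does not read the coordinates at the indices of $a$ and $b$.
By (\ref{eq:result}), $x$ and $y$ agree in all other coordinates.
Therefore
\[
\scan(x,L_{ab})=\scan(y,L_{ab})=\beta .
\]
By Lemma \ref{le:exchange}, $(\beta,b,a)$ is an exchange at $x$ with result $y$, so Procedure 2 returns $y$.
\end{prf}

\algrule
\noindent{\sf Algorithm 2: Listing the vertices of ${\rm P}_*(f)$}\par
\algrule
\noindent
Compute $x^*$ by (\ref{eq:greedy}).
Run {\sf Algorithm 1}, using Procedure 1 for $g$ and $p$, and Procedure 2 for $\Adj$.\par
\algrule
\bigskip

\noindent
{\bf Example 1:}
We take a quadrilateral of the same shape as in \cite[Example 1]{mnz}.
Its vertices are $(1,3)$, $(1,1)$, $(0,0)$ and $(-1,1)$, and $f(S)$ is the maximum of $\langle x,S\rangle$ over these points.
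Write $i$ for $\chi_i$ and $\bar{\imath}$ for $-\chi_i$, so that $1\prec2\prec\bar2\prec\bar1$.
The root is $x^*=(1,3)$.
Table \ref{tab:ex} shows Procedure 1 at the other vertices.

\begin{table}[htb]
\centering
\caption{Procedure 1 in Example 1}
\label{tab:ex}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$y$ & $\scan(y,E)$ & $b$ & $\beta$ & $a$ & case & $s_y([\beta b])$ & $g(y)$\\
\hline
$(1,1)$ & $1\,\bar2$ & $2$ & $1$ & $\bar2$ & (E2) & $2$ & $(1,3)$\\
$(0,0)$ & $\bar2\,\bar1$ & $1$ & empty & $\bar2$ & (E1) & $1$ & $(1,1)$\\
$(-1,1)$ & $\bar1$ & $2$ & empty & $\bar1$ & (E1) & $2$ & $(1,3)$\\
\hline
\end{tabular}
\end{table}

We measure complexity as in \cite{mnz}: an oracle call, an arithmetic operation or a comparison takes unit time, and a number takes unit space.

\begin{theorem} \label{th:main}
Let the bisubmodular function $f$ be given by an evaluation oracle.
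The reverse search {\sf Algorithm 2} outputs every vertex of ${\rm P}_*(f)$ exactly once, in $\mathcal{O}(n^3|V|)$ time and $\mathcal{O}(n)$ space.
\end{theorem}
\begin{prf}
Proposition \ref{pr:local} and Lemma \ref{le:back} give (R1) and (R2), so the output is correct by Subsection \ref{ssec:rs}.

Along with the current $x$-tight word, store its sum $S$ as an array and store the number $\langle x,S\rangle$.
Testing whether a letter can be appended, appending it, and deleting the last letter then take constant time each.
A scan consists of $\mathcal{O}(n)$ such operations.
So do Step 2 of Procedure 1 and Step 3, in which we try $k=m,m-1,\dots$ in turn.
Checking (E1) and (E2) and evaluating (\ref{eq:greedy}) or (\ref{eq:result}) also take $\mathcal{O}(n)$ time.

Thus both procedures run in $\mathcal{O}(n)$ time and space.
They are called $\mathcal{O}(\Delta|V|)=\mathcal{O}(n^2|V|)$ times, and only a constant number of vertices and labels are kept between calls.
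\end{prf}

The \emph{delay} is the longest time spent before the first output, between consecutive outputs, or after the last one.
We bound it by the standard device of alternating the moment of output (see, e.g., \cite{mu}).

\begin{proposition} \label{pr:delay}
After a change in the order of output, {\sf Algorithm 2} has $\mathcal{O}(n^3)$ delay and still uses $\mathcal{O}(n)$ space.
\end{proposition}
\begin{prf}
Keep the parity of the current depth.
Output a vertex of even depth when the search enters its subtree, and a vertex of odd depth when the search exits its subtree.
Call entries and exits \emph{events}.
Between consecutive events at most $\Delta$ labels are tried, which takes $\mathcal{O}(n^3)$ time.

Two consecutive entries, or two consecutive exits, occur at depths of opposite parity, so one of them gives an output.
An entry followed by an exit concerns a single leaf, which is output.
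Any three consecutive events contain a consecutive pair of one of these kinds, and hence an output.
\end{prf}

\section{Concluding remarks} \label{sec:conclude}
Theorem \ref{th:main} and Proposition \ref{pr:delay} give the enumeration bounds of \cite{mnz} for every bisubmodular function, with no strictness or nondegeneracy assumption.
If an oracle call costs $\theta\ge1$, the time is $\mathcal{O}(n^3\theta|V|)$.
So the bound $\mathcal{O}(n^4|V|)$ holds even when each call is charged $n$ steps for writing down its argument.

Two points account for the shorter proof.
\begin{itemize}
\item[-] Reverse search needs the children of a vertex, not all its neighbors.
Since the scan that finds a parent can be repeated at that parent, we never have to describe the edges of ${\rm P}_*(f)$.
\item[-] Each move is made inside an explicit tight word.
Its length is therefore read from a single slack in (\ref{eq:result}), and no capacity formula in terms of dependence functions is needed.
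\end{itemize}

\appendix
\section{The proof of Theorem \ref{th:ext}}
Let $\sigma$ be a complete word, and put $S_k=[\sigma_1\cdots\sigma_k]$ and $s=s_{v(\sigma)}$.
Then $s$ is bisubmodular and $s(S_k)=0$ for $k=0,\dots,n$.
We show by induction on $k$ that $s(T)\ge0$ whenever the support of $T$ lies in that of $S_k$.
This is clear for $k=0$.

Let $k\ge1$, and put $S=S_{k-1}$ and $U=T\sqcup S$.
We may assume that $T$ is nonzero at the index of $\sigma_k$, so $U\sqcup S$ is $S+\sigma_k$ or $S-\sigma_k$.
By induction, $s(T\sqcap S)\ge 0$ and $s(U\sqcap S)\ge 0$.
Since $s(S)=0$, bisubmodularity gives
\[
s(T)\ge s(U)\ge s(U\sqcup S).
\]
The last term is nonnegative, because $s(S+\sigma_k)=0$ and $s(S-\sigma_k)+s(S+\sigma_k)\ge 2s(S)=0$.
This completes the induction, so $v(\sigma)\in{\rm P}_*(f)$.
It is a vertex because $S_1,\dots,S_n$ are tight and linearly independent.

Conversely, a vertex $x$ is the unique maximizer over ${\rm P}_*(f)$ of some linear function $\langle w,\cdot\rangle$.
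Choose a complete word $\sigma$ with $\langle w,\sigma_1\rangle\ge\cdots\ge\langle w,\sigma_n\rangle\ge0$.
Then $w$ is a nonnegative combination of $S_1,\dots,S_n$, and $v(\sigma)$ maximizes each $\langle S_k,\cdot\rangle$ over ${\rm P}_*(f)$.
Hence $x=v(\sigma)$.
\pend

\end{document}
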